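\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\Vb}{\overline V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf 1\{#1\}}

\title{A Short Proof of the Self-Normalized Bound for Online Least Squares Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard confidence sets for online least squares rest on the self-normalized tail bound of Abbasi-Yadkori, P\'al and Szepesv\'ari. We prove this bound, uniformly in time and with its exact constants, by one change of variables, the tower rule and Tonelli's theorem. The argument is a pared-down method of mixtures. It needs no auxiliary random variable, no value of a Gaussian integral, no matrix update formula, and no maximal inequality or convergence theorem for martingales.

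The proof allows an arbitrary starting point, so the least squares confidence ellipsoid is a special case. We also show that the one integral that remains cannot be replaced by an integral against any other measure, and in particular not by a union bound.
\end{abstract}

\section{Introduction}

In bandit and control problems, least squares is run on covariates that were chosen after looking at earlier responses. The estimation error is then a vector-valued martingale, measured in a norm that depends on the same data. \citet[Theorem~3]{APS11} bound this quantity by the logarithm of a determinant, and base their analysis of multi-armed and linear bandits on that bound. Their tool is the method of mixtures of \citet{RS70}, which \citet{PKL04,PLS09} had developed for vector-valued processes.

The original proof extends a family of exponential supermartingales to unbounded stopping times by the convergence theorem. It averages the family over an independent Gaussian vector and computes the average by completing two squares. A further stopping argument gives uniformity in time. The textbook proof of \citet[Chapter~20]{LS20} is the simplest one we know. It shows that each member of the family is a supermartingale, shows that a mixture of them is again one, computes the Gaussian mixture, and applies the maximal inequality of \citet{Ville39}.

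Other routes have appeared since. \citet{Ziemann24} and \citet{CR25} use the Donsker--Varadhan formula and the relative entropy between two Gaussians. \citet{KKMM25} obtain the confidence ellipsoid from Bayes' rule, the Gaussian posterior and Ville's inequality. \citet[proof of Lemma~C.2]{MS26} proceed one observation at a time. They combine the rank-one update formulas for the inverse and the determinant with an auxiliary scalar Gaussian and Ville's inequality. Unlike ours, their argument also covers kernel regression.

Our proof reads the bound as a statement about volume. It says that the volume under the graph of a certain random function never grows by more than a factor $1/\delta$. Freeze the function at the first time this fails. Its expected height does not increase at any point, so neither does its expected volume, and failure has probability at most $\delta$.

The simplification comes from removing steps, and we claim no new principle. Integration over a parameter is the idea of \citet{RS70}. They, and \citet{Lai76}, already integrate against Lebesgue measure in one dimension. Stopping at the first failure is the device of \citet{Ville39} and \citet{Freedman75}, and \citet{APS11} also stop before they integrate. Our contribution is an arrangement of these ideas in which the supporting results listed above are not needed. The saving is substantial relative to the original proof and more modest relative to the textbook one. Remark~\ref{rem:compare} describes it step by step.

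\subsection{Notation}

For a positive definite matrix $A$, let $\|x\|_A^2=x^\top Ax$ and let $A^{1/2}$ be the positive definite square root. The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. We write $a\wedge b=\min(a,b)$ and set $\min\emptyset=\infty$. Expectations are taken only of nonnegative variables and may be infinite.

\section{The Tail Inequality for Vector-Valued Martingales}
\label{sec:main}

Fix a filtration $(\FF_k;k\ge0)$ and adapted processes $(m_k;k\ge0)$ in $\real^d$ and $(\eta_k;k\ge1)$ in $\real$. The noise is conditionally sub-Gaussian with constant $R>0$: for all $k\ge1$ and $\gamma\in\real$,
\begin{equation}\label{eq:subg}
\E\left[\exp\left(\gamma\eta_k-\tfrac12\gamma^2R^2\right)\,\middle|\,\FF_{k-1}\right]\le1\quad\text{a.s.}
\end{equation}
Given a vector $S_0$ and a positive definite matrix $V$, both $\FF_0$-measurable, put
\[
S_t=S_0+\sum_{k=1}^t\eta_km_{k-1},\qquad
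\Vb_t=V+\sum_{k=1}^tm_{k-1}m_{k-1}^\top .
\]
The setting of \citet[Theorem~3]{APS11} is the case where $S_0=0$, $V$ is deterministic and the $m_k$ are bounded.

Like the earlier proofs, ours applies \eqref{eq:subg} with a random $\gamma$. This step is usually left implicit.

\begin{lem}\label{lem:pred}
Inequality~\eqref{eq:subg} holds for every real $\FF_{k-1}$-measurable $\gamma$.
\end{lem}
\begin{proof}
It holds for $\lfloor j\gamma\rfloor/j$, by treating each of the countably many values separately. Let $j\to\infty$ and apply the conditional Fatou lemma.
\end{proof}

\begin{thm}[Self-normalized bound]\label{thm:main}
Let $0<\delta<1$. With probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|S_t\|_{\Vb_t^{-1}}^2\le\|S_0\|_{V^{-1}}^2+2R^2\log\left(\frac{\det(\Vb_t)^{1/2}\det(V)^{-1/2}}{\delta}\right).
\end{equation}
\end{thm}

\begin{proof}
After dividing $S_0$ and every $\eta_k$ by $R$, we may take $R=1$. Define
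\[
f_t(\lambda)=\exp\left(\ip{\lambda}{S_t}-\tfrac12\|\lambda\|_{\Vb_t}^2\right),\qquad
I_t=\int_{\real^d}f_t(\lambda)\,d\lambda .
\]
The substitution $\lambda=\Vb_t^{-1}S_t+\Vb_t^{-1/2}x$ turns the exponent into $\frac12\|S_t\|_{\Vb_t^{-1}}^2-\frac12\|x\|^2$. Hence
\begin{equation}\label{eq:volume}
I_t=c\,\det(\Vb_t)^{-1/2}\exp\left(\tfrac12\|S_t\|_{\Vb_t^{-1}}^2\right),
\end{equation}
where $c\in(0,\infty)$ depends only on $d$. So \eqref{eq:main} says exactly that $I_t\le I_0/\delta$.

Let $\tau=\min\{t: I_t>I_0/\delta\}$. For fixed $\lambda$ and $n\ge1$,
\begin{equation}\label{eq:step}
f_{\tau\wedge n}(\lambda)=f_{\tau\wedge(n-1)}(\lambda)\,e^{\gamma\eta_n-\gamma^2/2},
\qquad \gamma=\ip{\lambda}{m_{n-1}}\,\one{\tau\ge n}.
\end{equation}
Here $\gamma$, $f_{\tau\wedge(n-1)}(\lambda)$ and $I_0$ are $\FF_{n-1}$-measurable. By Lemma~\ref{lem:pred} and the tower rule, $\E[f_{\tau\wedge n}(\lambda)/I_0]$ does not increase with $n$. On the event $\{\tau\le n\}$ we have $I_{\tau\wedge n}/I_0>1/\delta$. Therefore, by Tonelli's theorem,
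\begin{equation}\label{eq:finish}
\frac{\PP(\tau\le n)}{\delta}
\le\E\left[\frac{I_{\tau\wedge n}}{I_0}\right]
=\int\E\left[\frac{f_{\tau\wedge n}(\lambda)}{I_0}\right]d\lambda
\le\int\E\left[\frac{f_0(\lambda)}{I_0}\right]d\lambda=1 .
\end{equation}
Since $n$ is arbitrary, $\PP(\tau<\infty)\le\delta$.
\end{proof}

With $S_0=0$, this is the uniform bound of \citet{APS11}. Their Theorem~3 is stated at a stopping time, and follows at once.

\begin{cor}[Stopping times]\label{cor:stop}
Let $S_0=0$, let $0<\delta<1$, and let $T$ be a stopping time, or any other random time. With probability at least $1-\delta$,
\[
\|S_T\|_{\Vb_T^{-1}}^2\le2R^2\log\left(\frac{\det(\Vb_T)^{1/2}\det(V)^{-1/2}}{\delta}\right).
\]
On $\{T=\infty\}$ this means that the left side minus the right side has nonpositive upper limit as $t\to\infty$. In particular, the inequality holds for the limits of $S_t$ and $\Vb_t$ when they exist.
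\end{cor}
\begin{proof}
On the event of Theorem~\ref{thm:main}, that difference is nonpositive for every $t$.
\end{proof}

\begin{rem}\label{rem:compare}
Two choices make the proof short.

First, $V$ is in the exponent from the start. The function $f_0$ plays the part of the Gaussian prior, but the single formula \eqref{eq:volume} gives both $I_t$ and $I_0$, and $c$ cancels. So no prior has to be constructed or normalized, and only one square is completed. The matrix $\Vb_t-V$ is never inverted. The original calculation uses its inverse, although it is singular when $t<d$.

Second, the first failure is built into $\gamma$ in \eqref{eq:step}, before any integration and at a finite horizon. One induction then does the work of both the supermartingale check and the maximal inequality. Only ordinary expectations are exchanged with the integral, so the textbook lemma that a mixture of supermartingales is a supermartingale drops out. No process has to be defined at time infinity.
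\end{rem}

\section{The Choice of Measure}

The proof is now complete. This section explains why we did not remove the integral as well.

Steps \eqref{eq:step} and \eqref{eq:finish} work with other measures in place of $d\lambda$, and one might hope to manage with a sum over a net. Take $R=1$, $S_0=0$ and $V$ the identity matrix. For a Borel measure $\mu$ on $\real^d$, let
\[
J_\mu(s,v)=\int\exp\left(\ip{\lambda}{s}-\tfrac12(1+v)\|\lambda\|^2\right)\mu(d\lambda),\qquad s\in\real^d,\ v\ge0 .
\]
This is $\int f_t\,d\mu$ in the state $S_t=s$, $\Vb_t=(1+v)V$. Every such state with $v>0$ can be reached in $d$ steps. Let $\nu$ be Lebesgue measure, scaled so that $J_\nu(0,0)=1$. By \eqref{eq:volume},
\[
J_\nu(s,v)=(1+v)^{-d/2}\exp\left(\frac{\|s\|^2}{2(1+v)}\right),
\]
and the state violates \eqref{eq:main} exactly when $J_\nu(s,v)>1/\delta$. To take the place of $\nu$ in the proof, a measure must detect all these violations.

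\begin{prop}\label{prop:unique}
Fix $0<\delta<1$. Suppose that $J_\mu(0,0)\le1$, and that $J_\mu(s,v)\ge1/\delta$ whenever $v>0$ and $J_\nu(s,v)>1/\delta$. Then $\mu=\nu$.
\end{prop}

\begin{proof}
The measure $e^{-\|\lambda\|^2/2}\mu(d\lambda)$ is finite. So for $v>0$, the function $J_\mu$ is finite, continuous, and real-analytic in $s$. If $v>0$ and $J_\nu(s,v)=1/\delta$, then $s\ne0$ and $J_\nu(rs,v)>1/\delta$ for all $r>1$. By continuity, $J_\mu(s,v)\ge1/\delta$ at these points too.

Let $(B_v)$ be a standard Brownian motion in $\real^d$, with augmented filtration $(\mathcal G_v)$. By Tonelli's theorem, $G_v=J_\nu(B_v,v)$ and $H_v=J_\mu(B_v,v)$ are nonnegative martingales, with $H_0\le G_0=1$. Their paths are continuous for $v>0$. They are almost surely continuous at $0$ as well, because every martingale of this filtration has a continuous version. By the law of the iterated logarithm, $G_v\to0$ almost surely.

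Let $\sigma>0$ be the first time at which $G$ equals $1/\delta$. The martingale $G_{v\wedge\sigma}$ is bounded and tends to $\one{\sigma<\infty}/\delta$, so $\PP(\sigma<\infty)=\delta$. On $\{\sigma<\infty\}$ we have $H_\sigma\ge1/\delta$. Optional stopping and Fatou's lemma give
\[
G_{1\wedge\sigma}=\frac{\PP(\sigma<\infty\mid\mathcal G_1)}{\delta}
\le\E\left[H_\sigma\one{\sigma<\infty}\mid\mathcal G_1\right]\le H_{1\wedge\sigma}.
\]
The left side has mean one and the right side has mean at most one, so they are equal almost surely. In particular, $J_\mu(B_1,1)=J_\nu(B_1,1)$ almost surely on $\{\sigma>1\}$, an event of probability at least $1-\delta$.

Thus the analytic functions $J_\mu(\cdot,1)$ and $J_\nu(\cdot,1)$ agree on a set of positive Lebesgue measure, and hence everywhere. They are the Laplace transforms of the finite measures $e^{-\|\lambda\|^2}\mu(d\lambda)$ and $e^{-\|\lambda\|^2}\nu(d\lambda)$. Such a transform determines the measure, so $\mu=\nu$.
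\end{proof}

The equality $\PP(\sigma<\infty)=\delta$, on which this argument rests, is due to \citet{RS70} for $d=1$ and appears in \citet[Corollary~4.3]{PKL04} for general $d$.

\begin{rem}
A union bound over the events $\{\exists t: f_t(\lambda_i)\ge f_0(\lambda_i)/\delta_i\}$, with $\sum_i\delta_i\le\delta$, detects no more states than the measure with mass $\delta_i/(\delta f_0(\lambda_i))$ at each $\lambda_i$. By Proposition~\ref{prop:unique}, it misses some violations of \eqref{eq:main}, however the points and weights are chosen. The proposition concerns only arguments that integrate $f_t$ against a fixed measure.
\end{rem}

\section{Application to Least Squares Estimation}

Keep the assumptions of Section~\ref{sec:main}. Suppose that we observe $y_k=\ip{m_{k-1}}{\theta_*}+\eta_k$ for a fixed unknown $\theta_*\in\real^d$. The least squares estimate with penalty $\|\theta\|_V^2$ is
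\[
\hat\theta_t=\Vb_t^{-1}\sum_{k=1}^ty_km_{k-1}.
\]
\citet{APS11} split its error into a noise term and a bias term and bound each one. Here the bias is simply the starting point of the process.

\begin{cor}[Confidence ellipsoid]\label{cor:ls}
Let $0<\delta<1$. With probability at least $1-\delta$, for all $t\ge0$,
\[
\|\hat\theta_t-\theta_*\|_{\Vb_t}^2\le\|\theta_*\|_V^2+2R^2\log\left(\frac{\det(\Vb_t)^{1/2}\det(V)^{-1/2}}{\delta}\right).
\]
\end{cor}
\begin{proof}
Take $S_0=-V\theta_*$ in Theorem~\ref{thm:main}. Then $S_t=\Vb_t(\hat\theta_t-\theta_*)$ for every $t$.
\end{proof}

\begin{rem}
Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, the corollary implies the confidence ellipsoid that \citet{APS11} use for linear bandits. The sharper form stated here is known; see \citet{FRKP23} and \citet{KKMM25}.
\end{rem}

\end{document}
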